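# The Cost Of Cholesky Features In Maximum Entropy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel maximum entropy classification applies a coordinate-wise regulariser to the Cholesky factor of a kernel matrix. We ask how much of the learning rate survives this choice of coordinates. On data with margin $\gamma$ the Support Vector Machine has error of order $(\gamma^2m)^{-1}$. When training and test inputs are factorised together, we show that optimally tuned maximum entropy has worst case error $(\gamma^2m)^{-2/3}$, while the maximum 1-norm margin classifier has error $(\gamma^2m)^{-1/2}$. When only the training inputs are factorised, the best hard margin rate of maximum entropy at a fixed small margin falls to $m^{-1/2}$, and the 1-norm classifier has no polynomial rate. These rates are tight up to logarithmic factors. A random rotation of the features restores the exponent of the SVM.

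## 1 INTRODUCTION

Shawe-Taylor and Hardoon (2009) derived a maximum entropy classifier from a PAC-Bayes bound, and extended it to kernels by taking the columns of a Cholesky factor as feature vectors. The kernel version did worse than the Support Vector Machine (SVM) in their experiments, and they suspected the representation. Yet Cholesky features preserve every inner product, and an SVM run on them is unchanged. Can they alter the *rate* at which maximum entropy learns, and if so by how much?

Existing bounds do not decide this. The SVM attains the optimal error $O((\gamma^{-2}+\ln(1/\delta))/m)$ (Hanneke & Kontorovich, 2026). Bounds for voting classifiers, including the tight bound of Larsen and Schalburg (2025), depend on the inverse square of the 1-norm margin. That margin can shrink to about $m^{-1/2}$ on Cholesky features, where these bounds give no polynomial rate. Moreover the coordinates are built from the sample, so a prior placed on them need not be legitimate.

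We obtain the following worst case errors. Here the margin is a small constant and logarithms are omitted.

| Classifier | All inputs factorised | Training inputs only |
|---|---|---|
| 1-norm, hard margin | $m^{-1/2}$ | no polynomial rate |
| Maximum entropy, hard margin, tuned | $m^{-2/3}$ | $m^{-1/2}$ |
| Maximum entropy, soft margin, tuned | $m^{-2/3}$ | between $m^{-2/3}$ and $m^{-1/2}$ |
| Maximum entropy, rotated features | $m^{-1}$ | $m^{-1}$ |

Thus the representation has a polynomial cost that no tuning removes. Entropy is nevertheless polynomially better than the hard margin 1-norm method, and for hard margin classifiers unlabelled test inputs change the exponent. The entry given as an interval is not resolved here.

It is well known that Euclidean and coordinate-wise methods can behave very differently (Kivinen & Warmuth, 1997; Ng, 2004). The closest rate results that we know concern 1-norm interpolation. Chatterji and Long (2021) prove slow rates for basis pursuit in noisy regression. Stojanovic et al. (2022) find the rate of the maximum 1-norm margin classifier on isotropic Gaussian inputs. Both use a fixed basis, and neither treats noiseless data with a fixed margin.

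Section 2 gives a PAC-Bayes bound that is linear in the 1-norm. Section 3 combines it with the optimality conditions to obtain the upper bounds. Section 4 constructs distributions that match them.

## 2 ERROR ANALYSIS

Let $\phi$ map inputs into the unit ball of a Hilbert space. We identify an example with the point $z=y\phi(x)$, call $\langle w,z\rangle$ its *score* under $w$, and count a nonpositive score as an error. A distribution has *margin* $\gamma$ if some unit vector has score at least $\gamma$ almost surely. We write $\mu=\gamma^2m$ and assume $\mu\ge3$.

We draw $2m$ independent examples and choose a uniformly random half for training. The fraction of errors on the other half is $\operatorname{err}(w)$.

Cholesky features are coordinates in the basis $q_1,\dots,q_N$ that Gram-Schmidt produces from a sequence of points, taken in order of arrival with dependent points skipped. Labels affect only the signs of the $q_j$, which will not matter. We consider two protocols.

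- In the *joint* protocol the factorised sequence consists of all $2m$ points.
- In the *training-only* protocol it consists of the training points, and test points are projected onto their span.

Weight vectors lie in the span of the basis. Their coordinates and their 1- and $\infty$-norms refer to that basis.

We begin with a standard transductive PAC-Bayes inequality (see Catoni, 2007). For a distribution $Q$ over classifiers, let $\hat e_Q$ and $e_Q$ be the mean training and test errors.

**Theorem 2.1** *Fix the $2m$ points and a prior $P$. With probability at least $1-\delta$ over the split, every $Q$ satisfies*
$$e_Q\le4\hat e_Q+4\,\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)}m.$$

**Proof** Suppose a classifier errs on $k$ points, of which $X$ fall in the training set. Comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives
$$\mathbb E e^{-X}\le\left(1-(1-e^{-1})\frac{k}{2m}\right)^m\le e^{-k/4}.$$
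Integrate over $P$, apply Markov's inequality and change measure to $Q$. This gives $\mathbb E_Q[k/4-X]\le\mathrm{KL}(Q\|P)+\ln(1/\delta)$. There are at most $k$ test errors. ∎

We apply this with a shifted prior, as in Langford and Shawe-Taylor (2002), replacing their Gaussian by a Laplace distribution. Laplace priors appear in maximum entropy discrimination in Zhu and Xing (2009).

**Proposition 2.2** *In the joint protocol, with probability at least $1-\delta$, every $u=u'+u''$ with all training scores at least 1 satisfies*
$$\operatorname{err}(u)=O\left(\frac1\mu+\frac{\|u'\|_2^2\ln^2\mu+\|u''\|_1\ln\mu+\ln(1/\delta)}m\right).$$
*With $u''=0$ this also holds in the training-only protocol.*

**Proof** Let $\zeta$ have independent coordinates with density $\frac12e^{-|t|}$, and put $\lambda=2\ln\mu$. Take $P$ to be the law of $\zeta$ and $Q$ that of $\lambda u+\zeta$. Shifting one coordinate by $t$ costs divergence $|t|+e^{-|t|}-1$. This function is 1-Lipschitz and at most $t^2/2$, so
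$$\mathrm{KL}(Q\|P)\le\lambda^2\|u'\|_2^2/2+\lambda\|u''\|_1.$$
For $\|z\|_2\le1$ we have $\mathbb E e^{-\langle\zeta,z\rangle/2}=\prod_j(1-z_j^2/4)^{-1}\le4/3$. Hence $\hat e_Q\le4/(3\mu)$. The symmetry of $\zeta$ gives $\operatorname{err}(u)\le2e_Q$, and Theorem 2.1 applies.

For the last assertion, the training span lies in the joint span and the 2-norm does not depend on the basis. ∎

## 3 ALGORITHMICS

For $0<C\le Dm$ the maximum entropy problem is
$$\begin{aligned}\min_{w,p,\rho,\xi}\quad&\sum_{j=1}^Np_j\ln p_j-C\rho+D\sum_{i=1}^m\xi_i\\ \text{subject to:}\quad&\langle w,z_i\rangle\ge\rho-\xi_i,\quad\xi_i\ge0,\quad|w_j|\le p_j,\quad\sum_jp_j\le1.\end{aligned}\tag{1}$$
With $w=w^+-w^-$ and $p=w^++w^-$, this is the problem whose Lagrangian and dual are derived by Shawe-Taylor and Hardoon. They first write the regulariser as $\sum_j|w_j|\ln|w_j|$, which is not convex in $w$. Our results concern exact optima of the convex problem (1).

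We call $D>C$ the *hard margin* case. A *1-norm classifier* minimises $\|u\|_1$ subject to all training scores being at least 1.

The following optimality conditions are essentially theirs.

**Proposition 3.1** *For every optimum of (1) there are $a>0$ and $\alpha\in[0,D]^m$ with $\sum_i\alpha_i=C$ such that $g=\sum_i\alpha_iz_i$ satisfies*
$$p_j=ae^{|g_j|},\qquad w_jg_j=p_j|g_j|.\tag{2}$$
*A score above $\rho$ implies $\alpha_i=0$, and a score below $\rho$ implies $\alpha_i=D$. In particular*
$$\sum_jp_j|g_j|=\langle w,g\rangle\le\rho C.\tag{3}$$

**Proof** The slope of $t\ln t$ at zero is $-\infty$, so every $p_j$ is positive. The constraints are linear, so multipliers exist. Let $\eta_j^\pm$ correspond to $p_j\pm w_j\ge0$ and $\nu$ to the last constraint. Stationarity gives
$$g_j=\eta_j^--\eta_j^+,\qquad\ln p_j+1+\nu=\eta_j^++\eta_j^-.$$
At most one of $\eta_j^\pm$ is positive, which yields (2) with $a=e^{-1-\nu}$. The rest follows from stationarity in $\rho$ and $\xi$ and complementary slackness. ∎

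**Proposition 3.2** *Suppose the distribution has margin $\gamma$ and $D>C$. Then $\rho>0$, all training scores of $u=w/\rho$ are at least 1, and $u=u'+u''$ with*
$$\|u'\|_\infty\le\frac e{\gamma^2C},\qquad\|u''\|_1\le C.$$

**Proof** Since $\alpha_i\le C<D$, no training score is below $\rho$. The margin assumption gives $\|g\|_2\ge\gamma C$. By (2) and (3),
$$\rho C\ge a\|g\|_2^2\ge a\gamma^2C^2.$$
Let $u'$ contain the coordinates with $|g_j|\le1$. These have size at most $ea/\rho\le e/(\gamma^2C)$. By (3) the others have total size at most $C$. ∎

### 3.1 RATES FOR KERNEL MAXIMUM ENTROPY

**Theorem 3.3** *Suppose the distribution has margin $\gamma$, and take $D>C$ in (1). Each of the following holds with probability at least $1-\delta$, up to an additive $O(\ln(1/\delta)/m)$.*

*(a) In the joint protocol with $C=(m\gamma^{-4}\ln\mu)^{1/3}$, every optimum has error $O(\mu^{-2/3}\ln^{4/3}\mu)$.*

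*(b) In the training-only protocol with $C=m^{1/4}/\gamma$, every optimum has error $O(\gamma^{-2}m^{-1/2}\ln^2\mu)$.*

*(c) In the joint protocol every 1-norm classifier has error $O(\mu^{-1/2}\ln\mu)$.*

*(d) In either protocol, replace the basis by a uniformly random orthonormal basis of the same span and take $C=1$. Every optimum has error $O(\mu^{-1}\ln(m/\delta)\ln^2\mu)$.*

**Proof** Each part is an application of Proposition 2.2. For (a), Proposition 3.2 and $N\le2m$ give $\|u'\|_2^2\le2e^2m/(\gamma^4C^2)$ and $\|u''\|_1\le C$. For (b) the same estimates give $\|u\|_2^2=O(\sqrt m/\gamma^2)$.

Let $v$ be the projection onto the span of a unit vector with margin $\gamma$. For (c), $v/\gamma$ is feasible and has 1-norm at most $\sqrt{2m}/\gamma$.

For (d), concentration on the sphere gives $\|v\|_\infty^2=O(\ln(m/\delta)/N)$ with probability $1-\delta/2$. We have $|g_j|\le1$ and $\|g\|_1\ge\gamma/\|v\|_\infty$, while (3) gives $\rho\ge a\|g\|_1$. Therefore
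$$\|u\|_2^2\le N(ea/\rho)^2=O(\gamma^{-2}\ln(m/\delta)).\qquad∎$$

## 4 TESTING THE BOUNDS

We specify distributions of $z$ directly, taking $y$ to be a fair sign and $\phi(x)=yz$. Our points have norm at most 5. Scaling them into the unit ball is equivalent to rescaling $C$ and $D$ by a common factor, and margins are quoted after division by 5. Put $\gamma_0=1/2000$.

The vectors $\mathbf e_j$ are orthonormal, and $\mathbf 1_E=\sum_{j\in E}\mathbf e_j$. When $\mathbf e_j$ is a basis vector up to sign, $w_j$ and $g_j$ denote coordinates along it.

As usual in PAC lower bounds (Ehrenfeucht et al., 1989), many errors will fall on rare points. Call a point *exposed* if it occurs in the test set but not in the training set. We use two sampling facts, in which order refers to the factorised sequence.

**(S1)** Suppose $k$ points have probability $s$ each and another has probability $\pi$. The latter appears before all $k$ have appeared with probability at most $\pi(1+\ln k)/s$. This follows from the mean coupon collection time and Wald's identity.

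**(S2)** Of $k$ points with probability $1/m$ each, at least $k/10$ are exposed with probability $1-O(1/k)$. Indeed the number exposed has mean at least $0.15k$, and variance at most $4k$ by the Efron-Stein inequality.

### 4.1 EXPLOITING NEARLY UNIFORM WEIGHTS

By (2), any positive $g_j$, however small, forces $w_j>a$. Our first construction uses this to align many small weights against unseen points.

Take disjoint blocks $G_1,\dots,G_n$ of size $r^2$, whose union $G$ has size at most $m$. The *flat component* consists of

- the *anchor* $\mathbf e_0$;
- the *fillers* $\mathbf e_0+\mathbf e_j$ for $j\in G$, all equally likely;
- the *probes* $\mathbf e_0-\mathbf 1_{G_k}/r$, of probability $1/m$ each;
- the *tie-breaker* $t=\mathbf e_*/300+m^{-2}\mathbf 1_G$.

No other point will involve $G$ or $\mathbf e_*$. We say that the component is *ready* if three conditions hold.

1. The anchor precedes every other point involving $\mathbf e_0$.
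2. The point $t$ occurs in training, and all fillers precede its first occurrence.
3. At least $n/20$ probes are exposed and do not appear in the factorised sequence until all fillers of their block have appeared.

In that case $\mathbf e_0$, $\mathbf e_*$ and the $\mathbf e_j$ of the blocks in condition 3 are basis vectors up to sign.

**Proposition 4.1** *Let $m$ be large and the flat component ready. Suppose some $v$ has $|\langle v,q_j\rangle|\le150$ for all $j$, and has score at least 1 on every training point other than $t$. Then every optimum of (1) with $w_0\le ra$ misclassifies at least $n/20$ exposed probes.*

**Proof** Suppose every copy of $t$ has multiplier zero. Then $g_*=0$, so $|w_*|\le a\le\|p\|_1/N$. As $N\le2m$,
$$\rho\le\langle w,t\rangle\le\|p\|_1\left(\frac1{300N}+m^{-3/2}\right)<\frac{\|p\|_1}{150N}.$$
On the other hand $C\le\langle v,g\rangle\le150\|g\|_1$. Since $p_j$ increases with $|g_j|$, Chebyshev's sum inequality and (3) give
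$$\rho C\ge\frac{\|p\|_1\|g\|_1}N\ge\frac{\|p\|_1C}{150N},$$
a contradiction.

Hence $g_j>0$, and so $w_j>a$, throughout each block in condition 3. The probe of that block has score below $w_0-ra\le0$. ∎

### 4.2 THE EXPONENT TWO THIRDS

The next bound holds for all parameters at once. It therefore covers selection by cross-validation, by a bound, or even by test error.

**Theorem 4.2** *Let $\gamma\le\gamma_0$ and let $\mu$ exceed a suitable absolute constant. There is a distribution with margin $\gamma$ such that, in either protocol and with probability at least $1/2$, every optimum of (1) for every $C$ and $D$ has error $\Omega(\mu^{-2/3}/\ln m)$.*

**Proof** *Construction.* For a small absolute constant $\eta$ put
$$d=\lfloor(\gamma_0/\gamma)^2\rfloor,\quad r=\lfloor(m/d)^{1/3}\rfloor,\quad f=\lfloor r/\ln r\rfloor,\quad n=\lfloor\eta dr/\ln m\rfloor.$$
The last three are large when $\mu$ is large. Take a flat component whose fillers have total probability $1/50$ and whose tie-breaker has probability $1/m$.

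For each $l\le d$ take new blocks $E_l$ and $F_l$, of sizes $r^2$ and $f$, and add the following points.

| Point | Probability of each |
|---|---|
| fillers $\mathbf e_0+\mathbf e_j$, $j\in E_l\cup F_l$ | $1/(100dr^2)$ |
| $b_l=-4\mathbf e_0+\mathbf 1_{E_l}/r+\mathbf 1_{F_l}/f$ | $\eta/(dr^2\ln r)$ |
| probes $\mathbf e_0-\mathbf e_j$, $j\in F_l$ | $1/m$ |

The anchor receives the remaining probability, which is at least $0.95$.

The vector $v=\mathbf e_0+(5/r)\sum_l\mathbf 1_{E_l}$ has score at least 1 except on $t$. The vector $v+300\mathbf e_*$ has score at least 1 everywhere and norm at most $301\sqrt d$. The margin is therefore at least $\gamma$.

*The sample.* Call $l$ *good* if all its fillers precede $b_l$, if $b_l$ occurs at least $\eta r/(2\ln r)$ times in each half of the sample, and if at least $f/10$ of its probes are exposed. By (S1), (S2) and Chebyshev's inequality this has probability $1-O(\eta)-o(1)$ as $\mu\to\infty$.

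Since $|G|\le\eta m/\ln m$, (S1) shows that $t$, or any given probe of the flat component, arrives too early with probability $O(\eta)$. The point $t$ occurs in training with probability at least $0.63$. By Chebyshev's inequality, a given filler of $E_l$ occurs more than $m/(8r)$ times in training with probability at most $1/(dm)$.

Using (S2), Markov's inequality and a union bound, the following therefore hold together with probability at least $1/2$.

- The first point is $\mathbf e_0$ and the flat component is ready.
- At least $d/2$ indices are good.
- At most $m/8$ training points differ from $\mathbf e_0$.
- No filler of any $E_l$ occurs more than $m/(8r)$ times in training.

Every basis vector other than $\pm\mathbf e_0$ and $\pm\mathbf e_*$ is then supported in one $G_k$ or one $E_l\cup F_l$. Hence $|\langle v,q_j\rangle|\le5$. For good $l$, the basis on $E_l\cup F_l$ is the standard one up to signs.

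*The optimum.* If $w_0\le ra$, Proposition 4.1 gives $n/20$ test errors. Suppose instead that $w_0>ra$, so that $g_0=\ln(w_0/a)>\ln r$. Fix a good $l$ and consider the condition
$$g_j\le g_0\ \text{ on }F_l,\qquad g_j\le(f/r)g_0\ \text{ on }E_l.\tag{4}$$
By (2) it implies $w_j\le w_0$ on $F_l$, while on $E_l$
$$w_j\le w_0(w_0/a)^{f/r-1}\le w_0r^{f/r-1}\le ew_0/r.$$
Thus (4) gives $\langle w,b_l\rangle\le(-4+e+1)w_0<0$. We show that either (4) holds or all exposed probes of $F_l$ are misclassified.

First suppose some $j\in E_l\cup F_l$ has $g_j>0$ and a filler with positive multiplier. Then $w_0<w_0+w_j\le\rho$, so every training copy of the anchor has multiplier $D$. It follows that
$$g_0\ge D(7m/8-4m/8)=3Dm/8.$$
The sample counts give $g_j\le Dm/8$ on $F_l$ and $g_j\le Dm/(4r)$ on $E_l$. Hence (4) holds.

Otherwise let $\beta$ be the total multiplier of the copies of $b_l$. Now $g_j\le\beta/f$ on $F_l$ and $g_j\le\beta/r$ on $E_l$. If $\beta/f\le g_0$ we again have (4). If $\beta/f>g_0$, each exposed probe $\mathbf e_0-\mathbf e_j$ has $g_j\ge\beta/f>g_0$. Then $w_j>w_0$ and the probe is misclassified.

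Each good index therefore contributes $\Omega(r/\ln r)$ test errors. In all cases the error is $\Omega(dr/(m\ln m))$, and $dr/m=\Theta(\mu^{-2/3})$. ∎

A simpler construction matches Theorem 3.3(c).

**Proposition 4.3** *For $\gamma$ and $\mu$ as in Theorem 4.2, there is a distribution with margin $\gamma$ on which any 1-norm classifier has expected error $\Omega((\mu\ln\mu)^{-1/2})$, in either protocol.*

**Proof** Keep $d$ and $\eta$ as above and put $r=\lfloor(\eta m/(d\ln(m/d)))^{1/2}\rfloor$. Take $d$ orthogonal copies of the following, each with total probability $1/d$, where $|E|=r^2$ and $|F|=\lfloor r/4\rfloor$.

The fillers $\mathbf e_0+\mathbf e_j$, $j\in E$, have probability $1/(100dr^2)$ each. The *guard* $-\mathbf e_0+\mathbf 1_E/r$ and the probes $\mathbf e_0-4\mathbf e_1+\mathbf e_j$, $j\in F$, have probability $1/m$ each. Two anchors $\mathbf e_0,\mathbf e_1$ share the rest equally. The vectors $5\mathbf e_0+\mathbf e_1+(6/r)\mathbf 1_E$ certify the margin.

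By (S1) and (S2), a copy has probability at least $1/2$ that both anchors precede its other points, that the guard occurs in training and only after all fillers, and that at least $|F|/10$ probes are exposed. Its basis is then standard.

The optimisation splits over copies. In such a copy the projection of $\mathbf e_0+\mathbf e_1+(2/r)\mathbf 1_E+4\mathbf 1_F$ onto the span is feasible, so the optimum has 1-norm at most $3r+2$. The guard forces $u_0\le2+2/r$, and the second anchor forces $u_1\ge1$. An exposed probe has $u_j=0$ and hence a negative score. The expected error is $\Omega(dr/m)$. ∎

### 4.3 FACTORISING THE TRAINING SET ALONE

In the training-only protocol a basis vector created near the end of the sample is tested by few points. We arrange for a subspace to fill up just before the sample ends, which forces a large weight onto such vectors. The effect is reminiscent of the interpolation peak of Belkin et al. (2019), although there is no label noise here.

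**Theorem 4.4** *Consider the training-only protocol with $m$ large. For each statement below there is a distribution with margin $\gamma_0$ on which it holds with probability at least $1/25$.*

*(a) For all $D>C>0$, every optimum of (1) misclassifies a fresh example with probability $\Omega(m^{-1/2}\ln^{-8}m)$.*

*(b) Every 1-norm classifier misclassifies a fresh example with probability $\Omega(\ln^{-11}m)$.*

Write $\ell=\ln m$, take $m^{1/5}\le R\le\sqrt m/\ell^4$, and put
$$K=\lceil R^2\ell^6\rceil,\quad K'=\lfloor R^2/\ell^3\rfloor,\quad s=m/R,\quad\tau=1/(R\ell^4).$$
Let $U$ be the orthogonal sum of $\mathbb R\mathbf e_1$, $\mathbb R\mathbf e_2$ and spaces $A,B,V$ of dimensions $K,K,K'$. Fix a unit vector $b\in B$. Let $\omega_A,\omega_B,\omega_V$ be uniform unit vectors in these spaces, drawn afresh for each example. The *saturating component* is as follows.

| Type | Point | Probability |
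|---|---|---|
| anchor | $\mathbf e_1$ | at least $1/3$ |
| $A$-filler | $\mathbf e_1+\omega_A$ | $K/(m-2s)$ |
| $B$-filler | $\mathbf e_1+\omega_B/2$ | $K\ell/m$ |
| probe | $\mathbf e_1+\omega_V$ | $K'/(4m)$ |
| trigger | $\mathbf e_1/100+\omega_A+\omega_V/R$ | $R/m$ |
| guard | $-\mathbf e_1+\mathbf e_2/R+b$ | $\sqrt\ell/m$ |

The vector $100\mathbf e_1+101b$ has score at least 1 on all of these.

**Proposition 4.5** *Suppose the rest of the distribution is orthogonal to $U$. With probability at least $e^{-3}-o(1)$, the vector $\mathbf e_2$ is a basis vector up to sign and the following hold for weight vectors in $U$.*

*(i) Some $\bar u$ with $\|\bar u\|_1\le20R$ has score at least 1 on all training points in $U$.*

*(ii) Suppose $u$ has score at least 1 on these points and satisfies*
$$|\langle u,\mathbf e_2\rangle|\le20R,\qquad\sum_{j:|u_j|\ge\tau}|u_j|\le40R\ell.$$
*Then $u$ misclassifies a fresh example with probability at least $K'/(12m)$.*

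**Proof** *Arrival times.* With probability $e^{-3}+o(1)$ there is no trigger at positions in $(m-3s,m-s]$ and exactly one in $(m-s,m]$. Call that trigger *late* and those at positions $i\le m-3s$ *early*. The following also hold with probability $1-o(1)$.

1. The anchor is the first point in $U$. The guard occurs, and only after $K$ of the $B$-fillers.
2. At least $K$ of the $A$-fillers occur by time $m-s$.
3. For every $i\le m-3s$, at most $K-K(m-i)/(4m)$ of the points before $i$ are $A$-fillers or triggers.
4. There are at most $2R$ triggers and $K'/3$ probes. At most $K'/R$ probes follow time $m-s$.
5. The positions of early triggers satisfy $\sum_i\sqrt{m/(m-i)}\le3R$ and $\sum_im/(m-i)\le R\ell^2$.

For 1, the required $B$-fillers arrive by time $2m/\ell$ with probability $1-o(1)$, and a guard does so with probability at most $2/\sqrt\ell$. Items 2 and 4 follow from Chebyshev's inequality, using $K/R\ge\ell^3\sqrt K$.

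For 3, the mean number of $A$-fillers is at most $K-K(m-i)/(3m)$. This leaves room of at least $K/(4R)$, which dominates $\sqrt K+R$, so Kolmogorov's maximal inequality applies. The sums in 5 have means at most $2R$ and $R\ell$, and the first has variance at most $R\ell$.

*Directions.* Condition on such a sequence of types. For a uniform unit vector $\omega\in\mathbb R^k$, a fixed vector $h$ and a fixed subspace $W$ of dimension at least $R$, concentration on the sphere gives
$$|\langle h,\omega\rangle|\le\frac{\ell\|h\|_2}{\sqrt k},\qquad\|\Pi_W\omega\|_2\ge\frac12\sqrt{\frac{\dim W}k}\tag{5}$$
except with probability $o(m^{-2})$. Here $\Pi_W$ is orthogonal projection. We use (5) only $O(m)$ times, always with $h$ and $W$ independent of $\omega$.

Let $W$ be the orthogonal complement in $A$ of the $A$-parts of earlier points, or the analogous subspace of $V$. It is orthogonal to all earlier points. By items 3 and 4, the length of the Gram-Schmidt residual is therefore at least $\frac14\sqrt{(m-i)/m}$ for an early trigger at position $i$, at least $1/3$ for a probe, and at least $1/(3R)$ for the late trigger.

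By item 1, $\mathbf e_1$ and $\mathbf e_2$ are basis vectors up to sign. Every other basis vector in $U$ lies in $B$ or in $A\oplus V$.

*Proof of (i).* Start from $2\mathbf e_1+3R\mathbf e_2$ and visit the training points in order. Whenever a trigger or probe has score below 1, add the multiple of its own new basis vector that raises its score to 1. This leaves earlier scores unchanged. The sum $h$ of the corrections made so far lies in $A\oplus V$ and depends only on points already visited. Anchors, $B$-fillers and guards always have score at least 1.

We show inductively that $\|h\|_1\le16R$. Under this bound (5) gives $\langle h,\omega_A\rangle=o(1)$ and $\langle h,\omega_V\rangle/R=o(1)$. So $A$-fillers have score at least 1, and triggers arrive with nonnegative score.

The corrections for early triggers consequently have 1-norm at most $12R$ and 2-norm at most $4\ell\sqrt R$, by item 5. Probes before the late trigger need no correction, since $4\ell^2\sqrt{R/K'}=o(1)$. The late trigger costs at most $3R$. The remaining probes cost at most
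$$\frac{K'}R\cdot3\cdot\frac{16R\ell}{\sqrt{K'}}=48\ell\sqrt{K'}=o(R).$$
This closes the induction, and the final vector has 1-norm at most $20R$.

*Proof of (ii).* Each basis vector in $B$ is uniformly distributed, so $|\langle q_j,b\rangle|\le\ell/\sqrt K$ for all $j$. When the late trigger arrives, $A$ already lies in the span by item 2. The whole basis is thus independent of that trigger's $\omega_A$, whose coordinates obey the same bound. For either of these two unit vectors $x$, splitting $u$ at level $\tau$ gives
$$|\langle u,x\rangle|\le\frac{40R\ell^2}{\sqrt K}+\tau\sqrt{\dim U}=o(1).$$
The guard's constraint now gives $\langle u,\mathbf e_1\rangle\le20$. The late trigger's constraint then gives $\|\Pi_Vu\|_2\ge R/2$.

A fresh probe has score at most $20+\langle\Pi_Vu,\omega_V\rangle$. Since $R/\sqrt{K'}\to\infty$, this is negative with probability $1/2-o(1)\ge1/3$. Probes have probability $K'/(4m)$, which proves (ii). ∎

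**Proof of Theorem 4.4** For (b) use the saturating component alone with $R=\sqrt m/\ell^4$. By (i) every 1-norm classifier has $\|u\|_1\le20R$. By (ii) its error is $\Omega(\ell^{-11})$.

For (a) take $R=(m/\ell^{10})^{1/4}$. Add an orthogonal flat component with $r=\lceil R\ell^5\rceil$ and $n=\lfloor m/(r^2\ell^3)\rfloor$. Give its anchor probability $1/2$, its fillers total probability $1/\ell$, and its tie-breaker probability $\sqrt\ell/m$. By (S1), (S2) and Markov's inequality it is ready with probability $1-o(1)$. The vector $v=\mathbf e_0+100\mathbf e_1+101b$ has norm below 150 and meets the hypothesis of Proposition 4.1. The vector $v+300\mathbf e_*$ certifies margin $\gamma_0$.

Given a hard margin optimum, put $u=w/\rho$, $\sigma=a/\rho$ and
$$\psi(x)=\int_0^{|x|}\max\{\ln(\theta/\sigma),0\}\,d\theta.$$
This function is convex, and $\psi'(u_j)=g_j$ by (2). Suppose a weight vector $\bar u$ lies in one component and has score at least 1 on its training points. Summing over that component,
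$$\sum_jg_j(\bar u_j-u_j)=\sum_i\alpha_i(\langle\bar u,z_i\rangle-1)\ge0.$$
Convexity, and superadditivity of $\psi$ on $[0,\infty)$, then give
$$\sum_j\psi(u_j)\le\sum_j\psi(\bar u_j)\le\psi(\|\bar u\|_1).\tag{6}$$
In particular $|u_j|\le\max\{\sigma,\|\bar u\|_1\}$ throughout the component.

Suppose first that $\sigma\ge\tau/e^2$. In the flat component take $\bar u=\mathbf e_0+300\mathbf e_*$. Since $r\sigma\ge\ell/e^2$, we obtain $u_0\le\max\{\sigma,301\}\le r\sigma$. Proposition 4.1 gives misclassified probes of total probability at least $n/(20m)$.

Otherwise $L=\ln(\tau/\sigma)>2$. Apply (6) in $U$ with the vector from (i), which gives $|\langle u,\mathbf e_2\rangle|\le20R$. We have $\psi(x)\ge|x|L/2$ for $|x|\ge\tau$, and $\psi(20R)\le20R(L+\ell)$. Hence, within $U$,
$$\sum_{j:|u_j|\ge\tau}|u_j|\le40R(1+\ell/L)\le40R\ell.$$
By (ii) the error is at least $K'/(12m)$.

Both $n/m$ and $K'/m$ have order $m^{-1/2}\ell^{-8}$, and $e^{-3}>1/25$. ∎

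## 5 CONCLUSIONS

Two square roots of the same kernel matrix can give maximum entropy classification different learning rates. Under joint factorisation the Cholesky factor raises the sample size needed for error $\epsilon$ from $\gamma^{-2}\epsilon^{-1}$ to $\gamma^{-2}\epsilon^{-3/2}$, up to logarithms, however the parameters are chosen. A rotation that ignores the labels removes this loss. In the worst case this confirms the suspicion of Shawe-Taylor and Hardoon about the representation.

Our lower bounds range over all kernels, use distributions that depend on $m$, and have large constants. They do not establish the cause of any particular experimental result with a Gaussian kernel. The comparison with 1-norm regularisation is for its hard margin form. For soft margin maximum entropy under training-only factorisation we have shown only that the exponent lies in $[1/2,2/3]$, and its exact value remains open.

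## References

- Belkin, M., Hsu, D., Ma, S., & Mandal, S. (2019). Reconciling modern machine-learning practice and the classical bias-variance trade-off. *PNAS*, *116*, 15849–15854.
- Catoni, O. (2007). *PAC-Bayesian supervised classification: The thermodynamics of statistical learning*. arXiv:0712.0248.
- Chatterji, N. S., & Long, P. M. (2021). Foolish crowds support benign overfitting. arXiv:2110.02914.
- Ehrenfeucht, A., Haussler, D., Kearns, M., & Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, *82*, 247–261.
- Hanneke, S., & Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.
- Kivinen, J., & Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, *132*, 1–63.
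- Langford, J., & Shawe-Taylor, J. (2002). PAC-Bayes & margins. In *Advances in Neural Information Processing Systems 15*.
- Larsen, K. G., & Schalburg, N. (2025). Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.
- Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *Proceedings of ICML*.
- Shawe-Taylor, J., & Hardoon, D. R. (2009). PAC-Bayes analysis of maximum entropy learning. In *Proceedings of AISTATS*, JMLR W&CP 5.
- Stojanovic, S., Donhauser, K., & Yang, F. (2022). Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.
- Zhu, J., & Xing, E. P. (2009). Maximum entropy discrimination Markov networks. arXiv:0901.2730.
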